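# Proximal Splitting Across Time and the Parallel Complexity of Convex Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal splitting algorithms are first-order integrators of the gradient flow of a smooth objective. We determine how fast any algorithm built from the same operations can follow this flow when the objective is nonsmooth and independent operations are performed simultaneously. Let $F=f+g+w$ be a sum of convex functions, where $f$ is proper and closed, $g$ is $M$-Lipschitz, and $\nabla w$ is $L$-Lipschitz. Suppose the flow has initial speed at most $G$. For $\varepsilon/(GT)$ below an absolute constant, computing the flow up to time $T$ with error $\varepsilon$ takes

$$\Theta\Big(\sqrt{GT/\varepsilon}+MT/\varepsilon+\sqrt{LT\log(GT/\varepsilon)}\Big)$$

rounds of parallel calls to the proximal maps of $f$ and $g$ and to $\nabla w$, in the worst case over all dimensions. The upper bound is attained by an accelerated splitting method in which the time derivative is one of the operators. It makes $\mathcal O(GT/\varepsilon)$ calls per round. The lower bound holds for randomized algorithms with any dimension-independent number of calls per round. In particular, for a single nonsmooth convex function the optimal error after $K$ rounds is of order $K^{-2}$, whereas $K$ sequential calls cannot improve on order $K^{-1}$.

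## 1 Introduction

França, Robinson and Vidal [1] showed that forward-backward splitting, Tseng splitting, Douglas-Rachford, Davis-Yin and ADMM all discretize the gradient flow. They also showed that adding momentum gives discretizations of a damped second-order equation. These methods are first-order integrators when every term has a Lipschitz gradient. For nonsmooth terms, which are the main reason to use proximal maps, their argument gives no rate [1, Remark 4.2].

This leaves two basic questions. How accurately can proximal maps reproduce a nonsmooth gradient flow? And can momentum accelerate the computation of the whole trajectory, as it accelerates the computation of a minimizer [2]? The classical guarantees after $K$ consecutive steps are the following:

- implicit Euler, which needs the proximal map of the entire objective, has error $\mathcal O(K^{-1})$ [3, 4];
- alternating the proximal maps of two Lipschitz terms has error $\mathcal O(K^{-1/2})$ [5], and Douglas-Rachford time stepping converges for monotone operators under a condition on their sum [6];
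- Picard iteration, which updates a whole path at once, has error proportional to $(LT)^K/(K+1)!$ for an $L$-smooth objective on $[0,T]$.

We measure an algorithm by its *depth*, the number of rounds that must be executed one after another. Reducing depth is the goal of parallel-in-time integration [7]. We find the optimal depth for convex gradient flows, up to absolute constants.

### 1.1 Summary of main results

Consider the flow

$$\dot x(t)\in-\partial F(x(t)),\qquad x(0)=x_0,\qquad F=f+g+w, \tag{1.1}$$

on $[0,T]$. Throughout, $G,T>0$ and $M,L\ge0$ are given, and $c,C$ denote positive absolute constants.

**Assumption 1.1.** *The function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. The function $g$ is convex and $M$-Lipschitz. The function $w$ is convex with $L$-Lipschitz gradient. Finally, $\operatorname{dist}(0,\partial F(x_0))\le G$.*

A *call* at a point $u$ with step $\gamma>0$ returns $\operatorname{prox}_{\gamma f}(u)$ and $\operatorname{prox}_{\gamma g}(u)$, the values of $f$ and $g$ at these respective points, and $w(u)$ and $\nabla w(u)$.

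**Definition 1.2.** *An algorithm of depth $K\ge1$ and width $p<\infty$ makes $K$ rounds of at most $p$ calls each. The calls of a round are measurable functions of $x_0$, a random seed, and the answers of earlier rounds. After the last round it outputs a point $\hat x$. It is $\varepsilon$-accurate if $|\hat x-x(T)|\le\varepsilon$ with probability at least $2/3$ for every problem satisfying Assumption 1.1, in every dimension.*

The algorithm, including $K$ and $p$, may depend on $G,M,L,T,\varepsilon$. The numbers $K$ and $p$ may not depend on $d$.

**Theorem 1.3.** *For $0<\varepsilon\le cGT$, the smallest depth of an $\varepsilon$-accurate algorithm is, up to absolute constant factors,*

$$\sqrt{\frac{GT}{\varepsilon}}+\frac{MT}{\varepsilon}+\sqrt{LT\log\frac{GT}{\varepsilon}}. \tag{1.2}$$

*This order is attained by a deterministic algorithm of width at most $8GT/\varepsilon$ that approximates $x(t)$ within $\varepsilon$ for all $t\in[0,T]$.*

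Table 1 lists three cases. The last row concerns a smaller class of problems and follows from Theorems 3.4 and 4.4.

| problem class | classical guarantee | optimal depth |
|---|---|---|
| one proximal map: $g=w=0$ | $\mathcal O(n)$ | $\Theta(\sqrt n)$ |
| two proximal maps: $w=0$, $M=G$ | $\mathcal O(n^2)$, if $f$ is also $\mathcal O(G)$-Lipschitz | $\Theta(n)$ |
| gradients: $f=g=0$, $\log n\le LT$ | $\mathcal O(LT)$ | $\Theta(\sqrt{LT\log n})$ |

*Table 1: Depth for accuracy $\varepsilon$, where $n=GT/\varepsilon$ exceeds an absolute constant.*

In the first row, every sequential algorithm needs $\Omega(n)$ calls (Proposition 4.5). Parallelism in time therefore gives exactly a quadratic speedup. In the second row, splitting two nonsmooth terms is compatible with first-order accuracy in the depth, and with nothing better. In the third row, a nonlinear convex flow can be computed with the depth that Krylov methods need for a linear one [8]. These statements concern depth; we do not claim to minimize the total number of calls.

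Several ingredients have precedents. Iterating on whole paths in exponentially weighted norms is standard in waveform relaxation [9], whose acceleration has been studied for linear equations [10, 11]. Alternating-direction iterations over a whole time interval appear in the LATIN method [12] and in recent work on degenerate parabolic equations [13].

Our inner iteration is an operator form of the accelerated primal-dual method of Chen, Lan and Ouyang [14], which builds on [15]. That the gradient part of a monotone problem can be accelerated is known [16, 17]. So is the square-root rate of Douglas-Rachford when one operator is strongly monotone and cocoercive [18]. We smooth $g$ as in [19].

For the lower bounds we use random hidden directions and chains with alternating links, as in [20–23]. The term $\sqrt{GT/\varepsilon}$ needs a different construction, because one proximal call with a very large step nearly minimizes $f$. To our knowledge, neither this construction nor the matching bounds (1.2) have appeared before.

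### 1.2 Basic building blocks

We use the following facts [24, Theorems 3.1 and 3.2]. Problem (1.1) has a unique Lipschitz solution. Its right derivative exists everywhere, and the speed $\nu(t)=|\dot x(t+)|$ is nonincreasing with $\nu(0)\le G$. Moreover,

$$F(x(t))-F(x(t'))=\int_t^{t'}\nu(r)^2\,dr\qquad(t\le t'). \tag{1.3}$$

Suppose two closed convex functions have the same domain and differ on it by at most $\eta$. Adding their subgradient inequalities shows that their flows from a common point satisfy

$$|x(t)-\tilde x(t)|^2\le4\eta t. \tag{1.4}$$

We write $J_{aP}=(I+aP)^{-1}$ for the resolvent of a maximal monotone operator, so that $J_{a\partial f}=\operatorname{prox}_{af}$. The Moreau envelope $g_\lambda(u)=\min_z\{g(z)+|z-u|^2/(2\lambda)\}$ is convex, has a $1/\lambda$-Lipschitz gradient, and satisfies

$$\nabla g_\lambda(u)=\frac{u-\operatorname{prox}_{\lambda g}(u)}{\lambda},\qquad g-\frac{\lambda M^2}{2}\le g_\lambda\le g. \tag{1.5}$$

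### 1.3 Outline

Section 2 replaces the flow by one inclusion for the entire path. Section 3 solves this inclusion and proves the upper bounds. Section 4 proves the lower bounds and completes the proof of Theorem 1.3.

## 2 The Flow as a Single Inclusion

In Sections 2 and 3 we translate coordinates so that $x_0=0$. Let $h=T/n$, $t_j=jh$ and $I_j=(t_{j-1},t_j]$. Let $\mathcal H_h$ be the space of paths $u:(0,T]\to\mathbb R^d$ that take a constant value $u_j$ on each $I_j$. Define the invertible linear operator

$$(D_hu)_j=\frac{u_j-u_{j-1}}h,\qquad u_0=0.$$

Set

$$W=w+g_\lambda,\qquad \lambda=\frac{h^2G^2}{M^2T}. \tag{2.1}$$

If $M=0$, then $g$ is constant, and we put $W=w+g$ and $1/\lambda=0$. The implicit Euler path $X_j=\operatorname{prox}_{h(f+W)}(X_{j-1})$ solves

$$0\in D_hX+\partial f(X)+\nabla W(X), \tag{2.2}$$

where the last two operators act separately at each time. Thus the nonlinear terms can be evaluated at all times in parallel. The only term that couples different times is linear and known.

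### 2.1 The time derivative

For $\mu\ge0$, let $\langle u,v\rangle_\mu=\int_0^Te^{-\mu t}\langle u(t),v(t)\rangle\,dt$, with norm $\|\cdot\|_\mu$. We omit the subscript when $\mu=0$.

**Lemma 2.1.** *If $0<\mu h\le1$, then every $u\in\mathcal H_h$ satisfies*

$$4\langle D_hu,u\rangle_\mu\ge\mu\|u\|_\mu^2+2h\|D_hu\|_\mu^2+e^{-\mu T}|u_n|^2. \tag{2.3}$$

*Proof.* Put $\omega_j=\int_{I_j}e^{-\mu t}dt$ for $1\le j\le n+1$. Summation by parts gives

$$2h\langle D_hu,u\rangle_\mu=\sum_{j=1}^n(\omega_j-\omega_{j+1})|u_j|^2+\omega_{n+1}|u_n|^2+h^2\|D_hu\|_\mu^2 .$$

Since $1-e^{-\mu h}\ge\mu h/2$, we have $\omega_j-\omega_{j+1}\ge\mu h\omega_j/2$ and $\omega_{n+1}\ge he^{-\mu T}/2$. □

For $\mu=1/T$, the operator $D_h$ is therefore both strongly monotone and cocoercive, with a condition number of order $n$. This is the source of the depth $\sqrt n$.

### 2.2 Discretization error

The next lemma is a version of the first-order estimate of [3, 4]. We also need its velocity bound, which allows us to refine the grid without losing a logarithm.

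**Lemma 2.2.** *The solution of (2.2) satisfies*

$$\sup_{0<t\le T}|X(t)-x(t)|\le3hG,\qquad\|D_hX-\dot x\|\le3\sqrt h\,G. \tag{2.4}$$

*Proof.* Put $x_j=x(t_j)$, $\nu_j=\nu(t_j)$ and $v_j=(x_j-x_{j-1})/h$. By (1.1) and (1.3), for almost every $t\in I_j$ and all $z$,

$$F(z)\ge F(x_j)+(t_j-t)\nu_j^2-\langle\dot x(t),z-x_j\rangle-\langle\dot x(t),x_j-x(t)\rangle .$$

Averaging over $I_j$ yields

$$F(z)\ge F(x_j)-\langle v_j,z-x_j\rangle-\tfrac h2\big(|v_j|^2-\nu_j^2\big). \tag{2.5}$$

The choice $z=x_j$ shows that $|v_j|\ge\nu_j$. Also $|v_j|\le\nu_{j-1}$. Hence

$$\|\dot x-v\|^2=\sum_j\Big(\int_{I_j}\nu^2\,dt-h|v_j|^2\Big)\le h\sum_j(\nu_{j-1}^2-\nu_j^2)\le hG^2. \tag{2.6}$$

Let $e_j=X_j-x_j$. Add (2.5) at $z=X_j$ to the subgradient inequality for $f+W$ at $X_j$, tested at $x_j$. Since $0\le F-(f+W)\le h^2G^2/(2T)$, multiplication by $2h$ gives

$$|e_j|^2-|e_{j-1}|^2+|e_j-e_{j-1}|^2\le h^2(\nu_{j-1}^2-\nu_j^2)+h^3G^2/T .$$

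Thus $\max_j|e_j|^2$ and $\sum_j|e_j-e_{j-1}|^2$ are both at most $2h^2G^2$. The first bound and $|x(t)-x_j|\le hG$ on $I_j$ prove the position estimate. The second says that $\|D_hX-v\|^2\le2hG^2$, which with (2.6) proves the velocity estimate. □

## 3 Integrators from Splitting Across Time

### 3.1 An accelerated cycle

Let $P$ and $Q$ be maximal monotone operators on a Hilbert space. Let $\mathcal W$ be convex with $\Lambda$-Lipschitz gradient, where $\Lambda>0$. Suppose that

$$p^\star+\nabla\mathcal W(u^\star)+b^\star=0,\qquad p^\star\in Pu^\star,\qquad u^\star\in Qb^\star. \tag{3.1}$$

Problem (2.2) has this form on $(\mathcal H_h,\langle\cdot,\cdot\rangle_\mu)$, with

$$P=\partial f,\qquad Q=D_h^{-1},\qquad\mathcal W(u)=\int_0^Te^{-\mu t}W(u(t))\,dt, \tag{3.2}$$

and with $u^\star=X$, $b^\star=D_hX$. We approach (3.1) by repeating the following cycle.

> **Algorithm 1** One cycle of length $R$ for problem (3.1).
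>
> Given $u^0,b^0$, set $\bar u^0=u^0$ and $b^{-1}=b^0$.
>
> Set $a_k=k/(4\Lambda)$, $A_k=k(k+1)/(8\Lambda)$ and $\sigma=1/(2a_R^2)$.
>
> **for** $k=1,\dots,R$ **do**
>
> $\qquad\hat u^k\leftarrow(A_{k-1}\bar u^{k-1}+a_ku^{k-1})/A_k$
>
> $\qquad u^k\leftarrow J_{a_kP}\big(u^{k-1}-a_k\nabla\mathcal W(\hat u^k)-a_kb^{k-1}-a_{k-1}(b^{k-1}-b^{k-2})\big)$
>
> $\qquad b^k\leftarrow J_{\sigma a_kQ}(b^{k-1}+\sigma a_ku^k)$
>
> $\qquad\bar u^k\leftarrow(A_{k-1}\bar u^{k-1}+a_ku^k)/A_k$
>
> **end for**
>
> Return $\bar u^R$ and $\bar b=A_R^{-1}\sum_{k=1}^Ra_kb^k$.

We note some features of Algorithm 1 under the choice (3.2).

- An iteration takes two rounds of $n$ calls, one for $\nabla W$ and one for $\operatorname{prox}_{a_kf}$. Both maps act pointwise in time and do not depend on $\mu$.
- The update of $b$ needs no calls. Indeed, $J_{\alpha Q}z=D_hq$, where $q_0=0$ and $q_j=(q_{j-1}+hz_j)/(1+h\alpha)$. A parallel prefix sum evaluates this recurrence in $\mathcal O(\log n)$ arithmetic stages.
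- The method is causal: the first $j$ components of each iterate do not depend on later components.
- With $\mathcal W=0$, constant $a_k=a$ and $\sigma=a^{-2}$, the updates of $u$ and $b$ are a form of ADMM. The dual variable, interpreted as a balance coefficient in [1], here approximates the velocity of the path.

**Lemma 3.1.** *Let $p^k\in Pu^k$ and $q^k\in Qb^k$ be the elements selected by the resolvents, and let*

$$\Gamma_k=\langle p^k-p^\star,u^k-u^\star\rangle+\langle q^k-u^\star,b^k-b^\star\rangle .$$

*Then, in the norm of the Hilbert space,*

$$\frac1{A_R}\sum_{k=1}^Ra_k\Gamma_k\le\frac{4\Lambda}{R^2}\|u^0-u^\star\|^2+\frac1{2\Lambda}\|b^0-b^\star\|^2. \tag{3.3}$$

*Proof.* Translate the variables and operators, and subtract from $\mathcal W$ its tangent at $u^\star$. We may then assume that $u^\star=b^\star=p^\star=0$ and $\mathcal W\ge\mathcal W(0)=0$. Write $\Delta u^k=u^k-u^{k-1}$, and likewise for $b$. The resolvent equations give

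$$\begin{aligned}a_k\Gamma_k={}&-\langle\Delta u^k,u^k\rangle-\sigma^{-1}\langle\Delta b^k,b^k\rangle-a_k\langle\nabla\mathcal W(\hat u^k),u^k\rangle\\&+a_k\langle\Delta b^k,u^k\rangle-a_{k-1}\langle\Delta b^{k-1},u^{k-1}\rangle-a_{k-1}\langle\Delta b^{k-1},\Delta u^k\rangle .\end{aligned}$$

We have $\bar u^k-\hat u^k=(a_k/A_k)\Delta u^k$ and $\Lambda a_k^2\le A_k/2$. Use smoothness at $\hat u^k$, and then bound the tangent at $\hat u^k$ by $\mathcal W$ at the points $\bar u^{k-1}$ and $0$. This yields

$$A_k\mathcal W(\bar u^k)\le A_{k-1}\mathcal W(\bar u^{k-1})+a_k\langle\nabla\mathcal W(\hat u^k),u^k\rangle+\tfrac14\|\Delta u^k\|^2 .$$

Since $a_{k-1}^2\le1/(2\sigma)$, Young's inequality gives

$$a_{k-1}|\langle\Delta b^{k-1},\Delta u^k\rangle|\le\tfrac14\|\Delta u^k\|^2+\tfrac1{2\sigma}\|\Delta b^{k-1}\|^2 .$$

Combining the three displays, we obtain $a_k\Gamma_k\le\mathcal E_{k-1}-\mathcal E_k$, where

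$$\mathcal E_k=A_k\mathcal W(\bar u^k)+\tfrac12\|u^k\|^2+\tfrac1{2\sigma}\big(\|b^k\|^2+\|\Delta b^k\|^2\big)-a_k\langle\Delta b^k,u^k\rangle .$$

Young's inequality also shows that $\mathcal E_R\ge0$. Now sum over $k$, and use $\mathcal E_0=\frac12\|u^0\|^2+a_R^2\|b^0\|^2$ and $A_R\ge R^2/(8\Lambda)$. □

### 3.2 Restarts on a fixed grid

Fix an integer $1\le S\le n$, and set

$$\Lambda=L+\frac1\lambda+\frac{16}h,\qquad R=\Big\lceil16\sqrt{\Lambda T/S}\Big\rceil. \tag{3.4}$$

Let $\operatorname{Solve}(n,S)$ denote $S$ consecutive cycles of Algorithm 1 with (3.2) and (3.4). After each cycle, the current pair $(u,b)$ is replaced by $(D_h^{-1}\bar b,\bar b)$. We measure errors with the norm

$$N_h(u,b)=\big(T^{-1}\|u\|^2+2h\|b\|^2\big)^{1/2}.$$

**Proposition 3.2.** *The procedure $\operatorname{Solve}(n,S)$ takes at most $34\sqrt{\Lambda TS}$ rounds. If it maps $(u,b)$ to $(u^+,b^+)$, then*

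$$\max\Big\{N_h(u^+-X,\,b^+-D_hX),\ \max_j|u_j^+-X_j|\Big\}\le2^{-S}N_h(u-X,\,b-D_hX). \tag{3.5}$$

*Proof.* Since $S\le n\le\Lambda T$, the number of rounds is $2SR\le32\sqrt{\Lambda TS}+2S\le34\sqrt{\Lambda TS}$.

Take $\mu=S/T$, so that $\mu h\le1$, and define

$$V(u,b)=\mu\|u-X\|_\mu^2+2h\|b-D_hX\|_\mu^2 .$$

Consider one cycle with input $(u,b)$, and put $\xi=D_h^{-1}\bar b$. In Lemma 3.1 we have $q^k=D_h^{-1}b^k$, and the first term of $\Gamma_k$ is nonnegative. The quadratic form $z\mapsto\langle D_hz,z\rangle_\mu$ is nonnegative and hence convex. Therefore the left side of (3.3) is at least $\langle D_h(\xi-X),\xi-X\rangle_\mu$. By Lemma 2.1 and (3.4),

$$V(\xi,\bar b)+e^{-\mu T}|\xi_n-X_n|^2\le\frac{16\Lambda}{R^2}\|u-X\|_\mu^2+\frac2\Lambda\|b-D_hX\|_\mu^2\le\frac{V(u,b)}{16}. \tag{3.6}$$

By causality, the same argument applies on $(0,t_j]$ with the same $\mu$, $\Lambda$ and $R$. It gives $e^{-\mu T}|\xi_j-X_j|^2\le V(u,b)/16$ for every $j$.

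Finally, $e^{-S}N_h^2\le V\le SN_h^2$, where $N_h$ is evaluated at $(u-X,b-D_hX)$. After $S$ cycles, the square of the left side of (3.5) is thus at most $Se^S16^{-S}$ times the initial value of $N_h^2$. The claim follows from $S(e/4)^S\le1$. □

The choice $\mu=S/T$ matters. A stronger weight permits shorter cycles, so $S$ bits of accuracy cost a factor of only $\sqrt S$.

### 3.3 Grid refinement

On a grid with $n$ intervals, (2.1) and (3.4) give

$$\Lambda T=LT+\phi(n),\qquad\phi(n)=(Mn/G)^2+16n .$$

We begin on the finest grid for which $LT$ dominates, and then refine.

> **Algorithm 2** Accelerated splitting across time for problem (1.1).
>
> Given $0<\varepsilon\le GT/2$, let $n_\star$ be the smallest power of two with $n_\star\ge4GT/\varepsilon$.
>
> Let $n_0$ be the largest power of two in $[8,n_\star]$ with $\phi(n_0)\le LT$. If there is none, let $n_0=8$.
>
> Apply $\operatorname{Solve}(n_0,\log_2(2n_0))$ to $(u,b)=(0,0)$.
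>
> **for** each power of two $n$ with $n_0<n\le n_\star$, in increasing order, **do**
>
> $\qquad$Regard $u$ and $b$ as paths on the finer grid, and apply $\operatorname{Solve}(n,5)$.
>
> **end for**
>
> Return the path $u$, with $u(0)=x_0$.

**Theorem 3.3.** *Under Assumption 1.1, Algorithm 2 returns a path with $\sup_t|u(t)-x(t)|\le\varepsilon$. Its width is at most $8GT/\varepsilon$, and its depth is at most $C$ times (1.2).*

*Proof.* Write $X^h$ for the solution of (2.2) with step $h$. Lemma 2.2 gives

$$N_h(X^h-x,\,D_hX^h-\dot x)\le6hG. \tag{3.7}$$

We claim that, after each use of Solve, the left side of (3.5) is at most $hG$.

On the first grid, $N_h(x,\dot x)^2\le G^2T^2/3+2hTG^2\le G^2T^2$. The input error is thus at most $GT+6hG\le2n_0hG$, and (3.5) proves the claim.

Suppose the claim holds for step $2h$. By (3.7), the current pair is within $14hG$ of $(x,\dot x)$ in the norm $N_{2h}$, and hence in $N_h$. It is therefore within $20hG$ of $(X^h,D_hX^h)$. Since $20<2^5$, the claim holds for step $h$.

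On the last grid, the claim and Lemma 2.2 give $\sup_t|u(t)-x(t)|\le4hG\le\varepsilon$. The width is $n_\star\le8GT/\varepsilon$.

By the choice of $n_0$, the first grid takes at most $C\sqrt{LT\log n_\star}+C\sqrt{\phi(8)}$ rounds. Every later grid has $\phi(n)>LT$ and takes at most $34\sqrt{10\phi(n)}$ rounds. Because $\phi(2n)\ge2\phi(n)$, these numbers sum to at most $C\sqrt{\phi(n_\star)}$. To conclude, note that $\sqrt{\phi(n_\star)}\le8MT/\varepsilon+4\sqrt{8GT/\varepsilon}$. □

### 3.4 Smooth objectives

If $f=g=0$, the time derivative can take the place of $\partial f$. The term $1/h$ then disappears from $\Lambda$.

**Theorem 3.4.** *Suppose Assumption 1.1 holds with $f=g=0$ and $L>0$, and let $0<\varepsilon\le GT/2$. A deterministic algorithm of width at most $8GT/\varepsilon$ and depth at most*

$$C\Big(\sqrt{LT\log(GT/\varepsilon)}+\log(GT/\varepsilon)\Big)$$

*approximates the flow within $\varepsilon$, uniformly on $[0,T]$.*

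*Proof.* Use the grid $n=n_\star$ and set $S=\log_2(2n_\star)$. Run $S$ cycles of Algorithm 1 from $u=0$, restarting each time from $\bar u^R$, with

$$P=D_h,\qquad\Lambda=L,\qquad R=\big\lceil16\sqrt{LT/S}\big\rceil .$$

Take $b^0=0$, and let $Q$ be the normal cone of $\{0\}$, so that $b^k=b^\star=0$.

For $\mu=S/T$ we now have $\Gamma_k=\langle D_h(u^k-X),u^k-X\rangle_\mu$. Hence (3.6) holds with $\xi=\bar u^R$ and $V=\mu\|u-X\|_\mu^2$, without the term in $b$. As in Proposition 3.2, the final path satisfies

$$\max_j|u_j-X_j|\le2^{-S}T^{-1/2}\|X\|\le2^{-S}\cdot2GT=hG .$$

Lemma 2.2 gives a total error of at most $4hG\le\varepsilon$. The depth is $SR\le16\sqrt{LTS}+S$. □

## 4 Lower Bounds

In the proofs of this section we take $G=T=1$. The general case follows by replacing $F(u)$ with $F(GTu)/(G^2T)$ and rescaling time. This replaces $M$, $L$ and $\varepsilon$ by $M/G$, $LT$ and $\varepsilon/(GT)$.

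### 4.1 Hidden directions

We work with points $(s,y)\in\mathbb R\times\mathbb R^{d+1}$. Fix a unit vector $e_0\in\mathbb R^{d+1}$, and let $e_1,\dots,e_m$ be a uniformly random orthonormal frame in $e_0^\perp$. Let $\Pi_r$ project the $y$ component onto $\operatorname{span}(e_r,\dots,e_m)$. If $z$ is determined by $e_1,\dots,e_{r-1}$, rotational invariance gives

$$\mathbb E\big[\,|\Pi_rz|^2\ \big|\ e_1,\dots,e_{r-1}\big]\le\frac{m|z|^2}{d-m}. \tag{4.1}$$

Below, $d\to\infty$ while all other parameters stay fixed.

**Lemma 4.1.** *Let $m>K$ and $0<\tau\le1$. Suppose that each frame defines a problem satisfying Assumption 1.1, with a common initial point of norm at most one, such that:*

*(i) $|\Pi_{K+1}x(1)|\ge\tau$;*

*(ii) for each $1\le r\le K$ there is a substitute oracle depending only on $e_1,\dots,e_r$. On any call determined by $e_1,\dots,e_{r-1}$, it agrees with the true oracle except with probability at most $\pi_d$, where $\pi_d\to0$.*

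*Then no algorithm of depth $K$ is $\tau/2$-accurate on these problems.*

*Proof.* Fix the seed, and answer round $r$ with the $r$th substitute. By induction, the calls of round $r$ are determined by $e_1,\dots,e_{r-1}$, and the output $\hat x$ is determined by $e_1,\dots,e_K$. With probability at least $1-Kp\pi_d$, this run coincides with the true run.

If $|\hat x-x(1)|\le\tau/2$, then $|\hat x|\le3$ and $|\Pi_{K+1}\hat x|\ge\tau/2$. By (4.1), this has probability at most $36m/(\tau^2(d-m))$. The success probability, averaged over frames and seeds, therefore tends to zero. □

To verify (ii) we use the following observation, which is immediate from the definition of a proximal map:

$$\tilde\varphi\le\varphi,\quad z=\operatorname{prox}_{\gamma\tilde\varphi}(u),\quad\tilde\varphi(z)=\varphi(z)\quad\Longrightarrow\quad z=\operatorname{prox}_{\gamma\varphi}(u). \tag{4.2}$$

### 4.2 One proximal map

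The first construction uses $s$ as a clock. As the clock advances, a wall turns a short vector $y$ from $e_0$ to $e_1$, then to $e_2$, and so on. A proximal call can jump to any clock value. However, it sees the wall there only if it already knows a direction involved in that turn. The construction stays convex for a vector of length of order $m^{-2}$.

**Theorem 4.2.** *If an algorithm of depth $K$ is $\varepsilon$-accurate on the problems with $g=w=0$, then $\varepsilon\ge cGT/K^2$.*

*Proof.* Let $m=K+1$. Fix a smooth function $\vartheta:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$. For $1\le i\le m$ and $i-1\le6ms\le i$, define

$$\zeta(s)=\cos\vartheta(6ms-i+1)\,e_{i-1}+\sin\vartheta(6ms-i+1)\,e_i .$$

Put $\zeta=e_0$ for $s\le0$ and $\zeta=e_m$ for $s\ge1/6$. This is a smooth curve of unit vectors, so $\langle\zeta,\zeta'\rangle=0$ and $\langle\zeta,\zeta''\rangle=-|\zeta'|^2$. For an absolute constant $C_0\ge1$,

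$$|\zeta'|^2\le|\zeta''|\le C_0m^2,\qquad|\zeta'''|\le C_0m^3 .$$

Set $\rho=1/(2C_0m^2)$ and

$$q(s,y)=\tfrac12(s-\tfrac12)^2+\tfrac12|y|^2,\qquad\psi(s,y)=-\rho\langle\zeta'(s),y\rangle .$$

For $\delta\ge0$, define

$$f(s,y)=q(s,y)+\big(\psi(s,y)-\delta\big)_+\quad\text{if }|y|\le\rho, \tag{4.3}$$

and $f=+\infty$ otherwise.

On its domain, $\|\nabla^2\psi\|\le\rho^2|\zeta'''|+\rho|\zeta''|\le1$. Hence $f$ is the maximum of the two convex functions $q$ and $q+\psi-\delta$ there. At $x_0=(0,\rho e_0)$ we have $f=q$, so $\nabla q(x_0)$ is a subgradient. Its norm is at most one, and Assumption 1.1 holds.

*The flow.* First let $\delta=0$. Define $s(t)$ and $y(t)$ by

$$\dot s=\frac{1/2-s}{1+\rho^2e^{-2t}|\zeta'(s)|^2},\qquad s(0)=0,\qquad y=\rho e^{-t}\zeta(s).$$

Along this curve $\psi=0$. With $\theta=e^{-t}\dot s\in[0,1]$, differentiation gives

$$\dot s=\tfrac12-s+\theta\rho\langle\zeta''(s),y\rangle,\qquad\dot y=-y+\theta\rho\,\zeta'(s).$$

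Thus $-(\dot s,\dot y)=\nabla q+\theta\nabla\psi\in\partial f$, and the curve is the gradient flow.

Since $\dot s\ge\frac12(\frac12-s)$, we have $s(1)\ge\frac12(1-e^{-1/2})>\frac16$. Hence $y(1)=\rho e^{-1}e_m$. By (1.4), we can fix $\delta>0$, independently of $d$, so that condition (i) holds with $\tau=\rho/3$.

*The substitutes.* Define $f_r$ by (4.3), with $\zeta(s)$ replaced by the smooth curve $\zeta(\min\{s,r/(6m)\})$. This function is convex and depends only on $e_1,\dots,e_r$. It satisfies $f_r\le f$, with equality for $s\le r/(6m)$.

Consider a call at $(s,y)$ with step $\gamma$, determined by $e_1,\dots,e_{r-1}$. Let $(s^+,y^+)=\operatorname{prox}_{\gamma f_r}(s,y)$. If $s^+\le r/(6m)$, then (4.2) applies.

Otherwise $f_r(s^+,\cdot)=q(s^+,\cdot)$ on the ball of radius $\rho$. Then $y^+$ equals the projection $\tilde y$ of $y/(1+\gamma)$ onto this ball. Moreover, $\zeta'(s^+)\in\operatorname{span}(e_r,\dots,e_m)$, so $\psi(s^+,y^+)\le|\Pi_r\tilde y|$. The vector $\tilde y$ is bounded and determined by $e_1,\dots,e_{r-1}$. By (4.1), we have $|\Pi_r\tilde y|\le\delta$ except with probability $\mathcal O(1/d)$, and then (4.2) applies again.

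This proves (ii). Lemma 4.1 gives $\varepsilon\ge\rho/6\ge c/K^2$. □

### 4.3 Two proximal maps

The remaining depth bounds use a chain whose links are divided between two functions. For $0<\eta\le m^{-1/2}$, put

$$y_0=\eta s,\qquad y_i=\langle e_i,y\rangle,\qquad\ell_i=y_{i-1}-y_i\qquad(1\le i\le m).$$

For $\beta>0$, $\delta\ge0$ and $a\in\{0,1\}$, define a convex function of $z=(s,y)$ by

$$\varphi^a(z)=\max\Big\{\beta\sum_{i\equiv a\ (\mathrm{mod}\ 2)}(\ell_i(z)-\delta)_+,\ \ 4\beta\sqrt m\,(|z|-2)\Big\}. \tag{4.4}$$

Links of equal parity have orthogonal gradients of norm at most $\sqrt2$. The first entry in (4.4) is therefore $2\beta\sqrt m$-Lipschitz. It attains the maximum for $|z|\le2$, while the second entry attains it for $|z|\ge4$. The function $\varphi^a$ is $4\beta\sqrt m$-Lipschitz and is minimized at $0$.

For $\delta>0$, the proximal oracles of these functions satisfy condition (ii). To see this, obtain $\varphi_r^a\le\varphi^a$ by deleting the links with $i>r$. Let $z^+$ be its proximal point for a call determined by $e_1,\dots,e_{r-1}$. There are two cases.

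- If $r\equiv a$, then $z^+$ is determined by $e_1,\dots,e_r$, and the deleted links involve only $e_{r+1},\dots,e_m$.
- If $r\not\equiv a$, then $z^+$ is determined by $e_1,\dots,e_{r-1}$, and the deleted links involve only $e_r,\dots,e_m$.

When $|z^+|\ge4$, the two functions agree at $z^+$. When $|z^+|<4$, (4.1) shows in both cases that every deleted link has $\ell_i(z^+)\le\delta$, except with probability $\mathcal O(1/d)$. Now apply (4.2).

**Theorem 4.3.** *If an algorithm of depth $K$ is $\varepsilon$-accurate on the problems with $w=0$, then $\varepsilon\ge cT\min\{G,M/K\}$.*

*Proof.* Assume $M>0$. Take

$$m=2K,\qquad\eta=\min\{m^{-1/2},\,M/(4m^{3/2})\},\qquad\beta=m\eta .$$

Let $f=\varphi^1-s$, $g=\varphi^0$ and $x_0=0$. Assumption 1.1 holds. The linear term only shifts the argument of the proximal map, so (ii) holds for $\delta>0$.

For $\delta=0$, the flow is

$$s(t)=\frac t{1+m\eta^2},\qquad y_i(t)=\eta s(t).$$

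Indeed, all links vanish along this curve. The multipliers $\theta_i=(m-i+1)\eta\dot s$ lie in $[0,\beta]$ and satisfy $\dot s=1-\eta\theta_1$ and $\dot y_i=\theta_i-\theta_{i+1}$. Hence

$$|\Pi_{K+1}x(1)|\ge\eta\sqrt K/2\ge c\min\{1,M/K\}.$$

Choose a small $\delta>0$ by (1.4), and apply Lemma 4.1. □

### 4.4 Gradients

**Theorem 4.4.** *Let $L>0$. If an algorithm of depth $K$ is $\varepsilon$-accurate on the problems with $f=g=0$, then*

$$\varepsilon\ge\frac{GT}{20}\exp\Big(-\frac{32K^2}{LT}\Big).$$

*Proof.* Take $m=4K$, $\eta=m^{-1/2}$, $\lambda=2/L$ and $\beta=1/\lambda$. Using Moreau envelopes, define

$$w=-s+(\varphi^0)_\lambda+(\varphi^1)_\lambda,\qquad x_0=0 .$$

Assumption 1.1 holds. The value and gradient of $w$ are determined by proximal calls to $\varphi^0$ and $\varphi^1$, so (ii) holds for $\delta>0$.

Let $\delta=0$. The flow stays in the unit ball, and so do the relevant proximal points. There the second entry of (4.4) plays no role. By orthogonality, each envelope separates into one-dimensional envelopes. Since $\ell_i\le|\nabla\ell_i|\le\lambda\beta|\nabla\ell_i|^2$ on the unit ball, we obtain

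$$w=-s+\frac12\sum_{i=1}^m\kappa_i(\ell_i)_+^2,\qquad\kappa_i=\frac1{\lambda|\nabla\ell_i|^2}.$$

Here $\kappa_i=\kappa:=L/4$ for $2\le i\le m$, and $\kappa_1\ge\kappa$. With the convention $\ell_{m+1}=0$, the flow is

$$\dot s=1-\eta\kappa_1(\ell_1)_+,\qquad\dot y_i=\kappa_i(\ell_i)_+-\kappa(\ell_{i+1})_+ .$$

We have $\dot\ell_i\ge0$ whenever $\ell_i\le0$, so all links remain nonnegative. Thus $0\le y_i\le\eta s$. Since $s+\eta\sum_{i=1}^my_i=t$, it follows that $s\ge t/2$. Consequently,

$$y_0\ge\eta t/2,\qquad y_m\ge0,\qquad\dot y_i\ge\kappa(y_{i-1}-2y_i+y_{i+1})\quad(1\le i<m).$$

Put $B=m^2/\kappa$, and compare $y_i$ with

$$z_i(t)=\frac\eta2\cdot\frac{e^{B(t-i/m)}-1}{e^B-1}.$$

Because $2\cosh(B/m)-2\ge(B/m)^2=B/\kappa$, we have $\dot z_i\le\kappa(z_{i-1}-2z_i+z_{i+1})$. Also $z_i(0)\le0$, while $z_0(t)\le\eta t/2$ and $z_m(t)\le0$ on $[0,1]$. The maximum principle gives $y_i\ge z_i$. In particular,

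$$y_i(1)\ge\frac{\eta}{2(e^{B/2}+1)}\ge\frac\eta4e^{-B/2}\qquad(K<i\le2K).$$

Hence $|\Pi_{K+1}x(1)|\ge\frac18e^{-32K^2/L}$. By (1.4), condition (i) holds with $\tau=\frac1{10}e^{-32K^2/L}$ for a small $\delta>0$. Apply Lemma 4.1. □

*Proof of Theorem 1.3.* Theorem 3.3 gives the upper bound. When $\varepsilon/(GT)$ is below a suitable absolute constant, Theorems 4.2, 4.3 and 4.4 bound $K$ from below by constant multiples of the three respective terms in (1.2). The largest term is at least a third of the sum. □

### 4.5 Sequential algorithms

We finally show that the rate $K^{-2}$ requires parallelism. The proof adapts the classical argument with disjoint bumps and random signs [25].

**Proposition 4.5.** *If an algorithm that makes at most $N\ge1$ calls in total is $\varepsilon$-accurate on the problems with $g=w=0$, then $\varepsilon\ge cGT/N$.*

*Proof.* Let $n=2N$ and $\rho=n^{-3/2}/200$. For $1\le j\le n$, put $\chi_j(s)=\sin^2(8\pi ns)$ on the interval $j-1<8ns<j$, and $\chi_j=0$ elsewhere. For $\omega\in\{-1,1\}^n$, define

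$$f_\omega(s,y)=\tfrac12(s-\tfrac12)^2+\frac n2\sum_{j=1}^n\chi_j(s)(y_j-\rho\omega_j)^2$$

on $\mathbb R\times[-\rho,\rho]^n$, and $f_\omega=+\infty$ elsewhere.

The displayed expression is continuously differentiable. On the $j$th interval, the Schur complement of its Hessian in $(s,y_j)$ is

$$1+n\Big(\frac{\chi_j''}2-\frac{(\chi_j')^2}{\chi_j}\Big)(y_j-\rho\omega_j)^2\ge1-1280\pi^2n^3\rho^2>0 .$$

Hence $f_\omega$ is convex.

The flow from $0$ has initial speed $1/2$ and solves $\dot y_j=-n\chi_j(s)(y_j-\rho\omega_j)$. While $s\le1/8$, the sum contributes at most $16\pi n^2\rho^2<1/8$ to $|\dot s|$, so $1/4\le\dot s\le1$. The clock therefore crosses every interval, and $n\int_0^1\chi_j(s(t))\,dt\ge1/16$. It follows that

$$\omega_jy_j(1)\ge\rho(1-e^{-1/16})\ge\rho/17. \tag{4.5}$$

We claim that the answer to a call depends on at most one sign, whose index is determined by the call. If, for some $\omega$, the proximal point has $s$ outside all the open intervals, then its optimality condition and value do not involve $\omega$. The answer is then the same for all $\omega$. If it has $s$ in the $j$th interval, then the answer is the same for every sign vector with the same $j$th entry. Two different indices cannot occur for one call, since combining the two corresponding signs would give one function with two proximal points. This proves the claim.

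Now choose $\omega$ uniformly. After $N$ calls, at least $N$ signs are unread, and they remain independent and uniform. With probability at least $1/2$, the output satisfies $\omega_j\hat y_j\le0$ for at least $N/2$ indices. By (4.5), its error is then at least $(\rho/17)\sqrt{N/2}\ge c/N$. □

Together with Lemma 2.2, this shows that implicit Euler has the optimal sequential cost $\Theta(GT/\varepsilon)$ for one proximal map.

## 5 Final Remarks

We determined the depth needed to integrate the gradient flow of a convex three-term objective, uniformly in the dimension. Each term of (1.2) has its own cause. The first comes from the nonlinear motion generated by a single nonsmooth function, the second from splitting two such functions, and the third from the stiffness of the smooth term.

In [1], momentum acts along the time variable and changes the differential equation being approximated. In Algorithm 2, it acts between successive approximations of the whole path. The equation stays the same, and its solution is computed with optimal depth.

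Several questions remain open. For one proximal map, optimal depth requires width $\Omega(\sqrt{GT/\varepsilon})$ by Proposition 4.5, while Algorithm 2 uses width $\mathcal O(GT/\varepsilon)$. We do not know the best tradeoff between the two resources. Our lower bounds also use large dimensions and leave the optimal rates in a fixed dimension undetermined. Finally, we have not determined the optimal depth for general monotone operators or for the accelerated gradient flow itself.

## References

[1] G. França, D. P. Robinson, and R. Vidal, "Gradient Flows and Accelerated Proximal Splitting Methods," ISE Technical Report 19T-020, Lehigh University, 2019. See also arXiv:1908.00865.

[2] Y. Nesterov, "A Method of Solving a Convex Programming Problem with Convergence Rate $O(1/k^2)$," *Soviet Math. Dokl.* **27** (1983) 372–376.

[3] J. Rulla, "Error Analysis for Implicit Approximations to Solutions to Cauchy Problems," *SIAM J. Numer. Anal.* **33** (1996) 68–87.

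[4] R. H. Nochetto, G. Savaré, and C. Verdi, "A Posteriori Error Estimates for Variable Time-Step Discretizations of Nonlinear Evolution Equations," *Comm. Pure Appl. Math.* **53** (2000) 525–589.

[5] P. Clément and J. Maas, "A Trotter Product Formula for Gradient Flows in Metric Spaces," *J. Evol. Equ.* **11** (2011) 405–427.

[6] P. L. Lions and B. Mercier, "Splitting Algorithms for the Sum of Two Nonlinear Operators," *SIAM J. Numer. Anal.* **16** (1979) 964–979.

[7] M. J. Gander, "50 Years of Time Parallel Time Integration," in *Multiple Shooting and Time Domain Decomposition Methods*. Springer, 2015.

[8] M. Hochbruck and C. Lubich, "On Krylov Subspace Approximations to the Matrix Exponential Operator," *SIAM J. Numer. Anal.* **34** (1997) 1911–1925.

[9] U. Miekkala and O. Nevanlinna, "Convergence of Dynamic Iteration Methods for Initial Value Problems," *SIAM J. Sci. Stat. Comput.* **8** (1987) 459–482.

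[10] C. Lubich, "Chebyshev Acceleration of Picard-Lindelöf Iteration," *BIT* **32** (1992) 535–538.

[11] M. W. Reichelt, J. K. White, and J. Allen, "Optimal Convolution SOR Acceleration of Waveform Relaxation with Application to Parallel Simulation of Semiconductor Devices," *SIAM J. Sci. Comput.* **16** (1995) 1137–1158.

[12] P. Ladevèze, *Nonlinear Computational Structural Mechanics*. Springer, 1999.

[13] M. Eisenmann and E. Hansen, "Convergence Analysis of Schwarz-like Methods for Degenerate Elliptic-Parabolic Equations," arXiv:2605.04843, 2026.

[14] Y. Chen, G. Lan, and Y. Ouyang, "Optimal Primal-Dual Methods for a Class of Saddle Point Problems," *SIAM J. Optim.* **24** (2014) 1779–1814.

[15] A. Chambolle and T. Pock, "A First-Order Primal-Dual Algorithm for Convex Problems with Applications to Imaging," *J. Math. Imaging Vis.* **40** (2011) 120–145.

[16] Y. Chen, G. Lan, and Y. Ouyang, "Accelerated Schemes for a Class of Variational Inequalities," *Math. Program.* **165** (2017) 113–149.

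[17] J. Lee, E. K. Ryu, and C. Yun, "Nesterov Acceleration with Operator Decomposition," arXiv:2604.11105, 2026.

[18] P. Giselsson, "Tight Global Linear Convergence Rate Bounds for Douglas-Rachford Splitting," *J. Fixed Point Theory Appl.* **19** (2017) 2241–2270.

[19] Y. Nesterov, "Smooth Minimization of Non-smooth Functions," *Math. Program.* **103** (2005) 127–152.

[20] A. Nemirovski, "On Parallel Complexity of Nonsmooth Convex Optimization," *J. Complexity* **10** (1994) 451–463.

[21] Y. Arjevani and O. Shamir, "Communication Complexity of Distributed Convex Learning and Optimization," in *NIPS*, 2015.

[22] B. Woodworth and N. Srebro, "Tight Complexity Bounds for Optimizing Composite Objectives," in *NIPS*, 2016.

[23] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph Oracle Models, Lower Bounds, and Gaps for Parallel Stochastic Optimization," in *NeurIPS*, 2018.

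[24] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[25] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.
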